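# Optimal stress regularity of convex variational problems on polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider polygons and three-dimensional polyhedra whose faces each carry either a Dirichlet or a Neumann condition. For every such domain we determine how much stress regularity is shared, for regular data, by all quadratically coercive convex energy densities with Lipschitz gradient and any number of components. The critical Sobolev order is $1/2$ if all Dirichlet–Neumann edges are convex and every vertex admits one nonzero translation compatible with the boundary conditions. In all other cases it is $0$. Thus a cube allows no more than half a derivative, and a convex pyramid with alternating boundary conditions allows none. The counterexamples have uniformly convex densities, whose ellipticity constants and number of components may depend on the order to be excluded. The vertex singularities are obtained by duality.

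**Keywords** Global stress regularity · Convex variational problem · Mixed boundary conditions · Polyhedral domain · Singular minimizer

**Mathematics Subject Classification** 49N60 · 35B65 · 35J57 · 74G40

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain with Dirichlet boundary $\Gamma_D$, Neumann boundary $\Gamma_N$ and exterior normal $\mathfrak n$. We study minimizers $u\in W^{1,2}(\Omega,\mathbb R^m)$ of

$$I(v)=\int_\Omega \big(W(\nabla v)-f\cdot v\big)\,dx-\int_{\Gamma_N}H\mathfrak n\cdot v\,dS,\qquad v=g\ \text{ on }\Gamma_D, \tag{1.1}$$

and their stresses $\sigma=\mathrm DW(\nabla u)$. The density $W\in C^1(\mathbb R^{m\times d})$ satisfies, with positive constants,

$$\begin{gathered}W(A)\ge c_0|A|^2-c_1,\\ W(A)-W(A')-\mathrm DW(A'):(A-A')\ge c\,|\mathrm DW(A)-\mathrm DW(A')|^2 .\end{gathered} \tag{1.2}$$

The second inequality says that $W$ is convex and $\mathrm DW$ is Lipschitz. Strict convexity is not required.

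Knees [12] proved that $\sigma\in W^{s,2}(\Omega)$ for all $s<1/2$ on *admissible* domains, and she also treated other growth rates. Admissible domains are Lipschitz domains which locally possess an open cone of translations compatible with the boundary conditions. Her theorem builds on the work of Savaré [17], Ebmeyer and Frehse [7], and Carstensen and Müller [3]. For later results under $(p,q)$-growth see [10].

This leaves two questions. What survives on domains that are not admissible? And does a better geometry give more than half a derivative?

Special equations suggest that there is room in both directions. For the Laplace and Lamé operators with mixed conditions, the stress has a quarter of a derivative on every polygon [8, 15]. For harmonic functions, the mixed problem has been treated on polyhedra well outside the admissible class [21]. On convex domains, the stress of the $p$-Laplace system, $p>3/2$, with zero Dirichlet or Neumann data has a full derivative [4]. The examples known to us that limit the order to $1/2$ use re-entrant corners, changing boundary conditions or rough boundaries [5, 8, 12].

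We answer both questions for polyhedra in dimensions two and three whose faces each carry one type of boundary condition. Let $s_*$ be the supremum of all $s\ge0$ such that $\sigma\in W^{s,2}(\Omega)$ for every $m$, every $W$ with (1.2) and all data as in (2.1) below. Theorem 2.1 states that

$$s_*=\begin{cases}1/2&\text{if }\Omega\text{ is weakly admissible},\\ 0&\text{otherwise.}\end{cases}\tag{1.3}$$

Weak admissibility is a finite list of conditions on the angles and face normals (Definition 2.2). It asks for a single compatible translation at each vertex, and it allows domains which are not Lipschitz.

The upper bounds in (1.3) already hold for uniformly convex densities. In particular, the $W^{2,2}$ theory on convex domains does not extend to general nonlinear systems. On a square, a minimizer with zero boundary values can fail to lie in $W^{3/2+\varepsilon,2}$, although $W$ and $f$ are smooth and $\mathrm D^2W$ is bounded and uniformly positive. As a by-product, the construction gives interior singularities that approach the optimal order in every dimension $d\ge3$ (Corollary 2.1).

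Singular minimizers of smooth uniformly convex functionals go back to Nečas [14]. Šverák and Yan [19] found non-Lipschitz ones for $d\ge3$ and unbounded ones for $d\ge5$; see [2, 9, 13] for further convex and polyconvex examples. We follow [13, 19] in prescribing $W$ and $\mathrm DW$ on the range of $\nabla u$ and then extending $W$. Unlike these works, we do not start from an explicit map. Convex extension requires positivity of

$$W(\nabla u(y))+W^*(\sigma(x))-\sigma(x):\nabla u(y),\tag{1.4}$$

where $W^*$ is the conjugate function. If $m$ is unrestricted, the candidates for (1.4) form a linear space. A similar lifting is used in the performance analysis of optimization methods [20].

By the Hahn–Banach theorem, either a singular solution exists or a nonzero positive functional annihilates this space. Our main step is to show that such a functional, viewed at small scales, is an average of translations compatible with all faces at the vertex. Consequently, where the difference quotient method has no translation to work with, a singular minimizer exists.

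The duality argument gives no bound on $m$. We do not treat a change of boundary condition inside a face, or densities that depend only on the symmetric gradient.

Section 2 contains the geometric conditions, the main theorem, and its reduction to a theorem on cones. The latter is proved in Section 3. Two technical arguments are placed in the appendix.

## 2 Regularity on polyhedra

### 2.1 Notation

We write $B_r$ for the ball of radius $r$ about $0$, $(a\otimes b)_{jk}=a_jb_k$ and $a\wedge b=a\otimes b-b\otimes a$. The divergence of a matrix field is taken row by row. The data in (1.1) satisfy

$$g\in W^{2,\infty}(\Omega),\qquad f\in L^\infty(\Omega),\qquad H\in W^{1,\infty}(\Omega).\tag{2.1}$$

We call $W$ *uniformly elliptic* if $\mathrm DW$ is Lipschitz and $W-\frac\kappa2|\cdot|^2$ is convex for some $\kappa>0$. Such densities satisfy (1.2).

### 2.2 Weakly admissible polyhedra

**Definition 2.1 (Polyhedron)** Let $d\in\{2,3\}$. A polyhedron is a bounded domain $\Omega\subset\mathbb R^d$ whose boundary is a finite union of segments ($d=2$) or flat polygons ($d=3$), and which is bi-Lipschitz equivalent to a half-space near each boundary point.

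The *faces* are the components of the set of boundary points near which $\Omega$ coincides with a half-space. Along an *edge*, $\Omega$ coincides with a wedge of angle in $(0,2\pi)\setminus\{\pi\}$. The remaining boundary points are *vertices*. For $d=2$, a corner counts both as an edge and as a vertex. Each face belongs either to $\Gamma_D$ or to $\Gamma_N$, and one of these sets may be empty.

Near $x_0\in\overline\Omega$ we have $\Omega=x_0+K$ with an open cone $K$, the *tangent cone*. Let $\mathcal D$ and $\mathcal N$ be the unions of its open Dirichlet and Neumann faces, and put

$$\mathcal T(K)=\{h\in\mathbb R^d:\ h\cdot\mathfrak n\ge0\text{ on }\mathcal D,\ \ h\cdot\mathfrak n\le0\text{ on }\mathcal N\}.$$

At a vertex the face normals span $\mathbb R^d$.

**Definition 2.2 (Weakly admissible polyhedron)** A polyhedron is weakly admissible if

- **A1** every edge between $\Gamma_D$ and $\Gamma_N$ has interior angle less than $\pi$;
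- **A2** $\mathcal T(K)\neq\{0\}$ at every vertex.

For $d=2$, condition **A2** always holds.

*Example 2.1* Consider the pyramid $\{\max(|x_1|,|x_2|)<x_3<1\}$. Prescribe Dirichlet conditions on the faces with normals $(\pm1,0,-1)$ and Neumann conditions elsewhere. Then **A1** holds. At the apex, $h\in\mathcal T(K)$ means $|h_2|\le h_3\le-|h_1|$, so **A2** fails.

*Example 2.2* The interior of $\big([-1,1]\times[-1,0]\times[-1,0]\big)\cup\big([-1,0]\times[-1,1]\times[0,1]\big)$ is not a Lipschitz domain. With pure Dirichlet conditions it is weakly admissible. At the origin, $\mathcal T(K)=\{h_1,h_2\ge0,\ h_3=0\}$.

For a unit vector $h\in\mathcal T(K)$ let $K_t=\{x:[x,x+th]\subset K\}$. We define a semigroup of shifts by $S_tv(x)=v(x+th)$ on $K_t$ and $S_tv=0$ on $K\setminus K_t$. The next lemma is proved in Appendix A.1.

**Lemma 2.1** *Assume **A1**. If $v\in W^{1,2}(K)$ vanishes on $\mathcal D$, then $S_tv$ has the same properties, and $\nabla S_tv=S_t\nabla v$.*

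### 2.3 The main theorem

**Theorem 2.1** *Let $\Omega$ be a polyhedron as in Definition 2.1.*

1. *If $\Omega$ is weakly admissible and (1.2), (2.1) hold, then the stress of every minimizer of (1.1) lies in $W^{s,2}(\Omega)$ for all $s<1/2$.*
2. *For every $\Omega$ and every $s\in(1/2,1)$ there are $m$, a uniformly elliptic $W$, data (2.1) with $g=0$, and a minimizer $u$ such that*
$$\sigma,\ \nabla u\notin L^{2d/(d-2s)}(\Omega),\qquad\text{hence}\qquad\sigma,\ \nabla u\notin W^{s,2}(\Omega).\tag{2.2}$$
*If $d=2$, then $W$, $f$ and $H$ can be chosen of class $C^\infty$.*
3. *If $\Omega$ is not weakly admissible, then for every $s\in(0,1/2)$ there are $m$, a uniformly elliptic $W$, data (2.1) with $g=0$, and a minimizer satisfying (2.2). If **A1** fails, one can take $m=1$.*

*Proof of part 1* We begin with a comparison argument in the manner of [12, 17]. The function $v=u-g$ minimizes $\int F(x,\nabla v)-(f+\operatorname{div}H)\cdot v\,dx$, where

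$$F(x,A)=W(A+\nabla g(x))-H(x):A+c_2$$

and $c_2$ is chosen so that $F\ge0$. Fix a point of $\overline\Omega$. After translating and rescaling, $\Omega\cap B_4=K\cap B_4$. Let $\eta\in C_c^\infty(B_3,[0,1])$ equal $1$ on $B_2$, and put $X=\int_{K\cap B_4}(1+|\nabla u|^2)\,dx$.

By Lemma 2.1, $v_t=v+\eta(S_tv-v)$ is a competitor for $0<t\le1$. Almost every line in direction $h$ can leave $K$ only through $\mathcal D$. Hence $\|S_tv-v\|^2_{L^2(K\cap B_3)}\le Ct^2X$. The set $(K\setminus K_t)\cap B_3$ has measure at most $Ct$. Convexity, a change of variables and $F\ge0$ therefore give

$$\int F(x,\nabla v_t)-F(x,\nabla v)\,dx\le\int\eta\,\big(F(x,S_t\nabla v)-F(x,\nabla v)\big)\,dx+CtX\le CtX .$$

The force term also changes by at most $CtX$. By (1.2) and the Euler–Lagrange equation, $\|\mathrm DW(\nabla v_t+\nabla g)-\sigma\|_{L^2}^2\le CtX$. In $B_2$, the field $\mathrm DW(\nabla v_t+\nabla g)$ equals $S_t\sigma+O(t)$ on $K_t$ and is bounded elsewhere. Thus

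$$\|S_t\sigma-\sigma\|_{L^2(K\cap B_2)}^2\le CtX.\tag{2.3}$$

The constant is uniform under the rescalings $u\mapsto u(r\,\cdot)/r$, $r\le1$.

Suppose that $K$ is the whole space, a half-space or a wedge. Choose affine coordinates in which its faces lie in coordinate planes. For each $j$, one of $\pm e_j$ belongs to $\mathcal T(K)$. Any two points $x,x+z\in K$ are joined inside $K$ by the steps $z_je_j$, taken in a suitable order. So (2.3) gives $\int|\sigma(x+z)-\sigma(x)|^2dx\le C|z|X$ near $0$. This bounds the squared local $W^{s,2}$ norm by $CX$ for $s<1/2$, and it settles the case $d=2$.

Now let $K$ belong to a vertex in $\mathbb R^3$, and take one unit vector $h\in\mathcal T(K)$. The averages $A_\ell=\ell^{-1}\int_0^\ell S_t\,dt$ satisfy

$$A_\ell-A_{2\ell}=\tfrac12A_\ell(1-S_\ell),\qquad\|A_\ell\psi\|^2_{L^2(K\cap B_r)}\le\frac{2r}{\ell}\|\psi\|^2_{L^2(K\cap B_{r+\ell})}.$$

For $r=2^{-k}$ we write

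$$\sigma=(\sigma-A_r\sigma)+\sum_{j=1}^k(A_{2^{-j}}-A_{2^{1-j}})\sigma+A_1\sigma .$$

By (2.3), each term has norm at most $Cr^{1/2}$ in $L^2(K\cap B_r)$. Since (1.2) implies $|\nabla u|\le C(1+|\sigma|)$, we obtain

$$\int_{K\cap B_{2^{-k}}}(1+|\nabla u|^2)\,dx\le C(1+k)^22^{-k}.\tag{2.4}$$

The closure of $K\cap\{2^{-k-2}<|x|<2^{-k}\}$ contains no vertex. By the rescaled local estimate and (2.4), the squared $W^{s,2}$ seminorm of $\sigma$ on this annulus is at most $C(1+k)^22^{-k(1-2s)}$, which is summable. Pairs of points that lie in no common annulus contribute at most $C\int|\sigma|^2|x|^{-2s}dx$ to the squared seminorm on $K\cap B_1$. This is finite by (2.4). □

### 2.4 Singular minimizers

Parts 2 and 3 rest on singular solutions of

$$\begin{gathered}\operatorname{div}\mathrm DW(\nabla u)=0\ \text{ in }K\cap B_1,\\ u=0\ \text{ on }\mathcal D\cap B_1,\qquad\mathrm DW(\nabla u)\mathfrak n=0\ \text{ on }\mathcal N\cap B_1.\end{gathered}\tag{2.5}$$

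**Theorem 2.2** *Let $K$ be the tangent cone at a vertex of a polyhedron, or let $K=\mathbb R^d\setminus\{0\}$ with $d\ge3$. Put*

$$\alpha_*=\begin{cases}0&\text{at a vertex with }\mathcal T(K)=\{0\},\\1&\text{at a vertex with }\mathcal T(K)\ne\{0\},\\2&\text{for }K=\mathbb R^d\setminus\{0\}.\end{cases}$$

*Let $\alpha_*<\alpha<\alpha_*+1$ and $\lambda=1-(d-\alpha)/2$. Then there are $m,J\in\mathbb N$, a uniformly elliptic $W$, and a solution $u\in C^2(\overline K\setminus\{0\},\mathbb R^m)$ of (2.5) with*

$$u(2^Jx)=2^{J\lambda}u(x),\qquad\nabla u(x)\ne0\quad\text{for all }x\in K.$$

*If $d=2$ or $K=\mathbb R^d\setminus\{0\}$, one can take $W\in C^\infty$ and $u\in C^\infty(\overline K\setminus\{0\})$.*

Note that $\lambda<1$, and that $\nabla u\in L^p(K\cap B_1)$ exactly when $p<2d/(d-\alpha)$. In particular $u\in W^{1,2}(K\cap B_1)$. Vertices and edges have zero capacity, so (2.5) holds weakly across them.

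Re-entrant mixed edges are handled by an explicit example.

**Lemma 2.2** *Let $K\subset\mathbb R^2$ be a sector of angle in $(\pi,2\pi)$ with one Dirichlet and one Neumann side, and let $0<\lambda<1/3$. There are a uniformly elliptic, positively $2$-homogeneous $W:\mathbb R^2\to\mathbb R$ and a nonzero $\lambda$-homogeneous solution $u\in C^{1,1}_{\rm loc}(\overline K\setminus\{0\})$ of (2.5).*

*Proof* All such sectors are linearly equivalent, and the assertion is invariant under linear changes of variables. So let $K=\{-\pi/4<\varphi<3\pi/2\}$ in polar coordinates $(r,\varphi)$, with Dirichlet side $\varphi=-\pi/4$. The angles

$$\varphi_0=\frac{\lambda\pi}{4(1-\lambda)},\qquad\tilde\varphi_0=\frac{(1-3\lambda)\pi}{2(1-\lambda)}$$

lie in $(0,\pi/2)$. Put $L=\tan\tilde\varphi_0/\tan\varphi_0$, and let $(\tilde r,\tilde\varphi)$ be the polar coordinates of $(x_1/L,x_2)$. The rays $\varphi=\varphi_0$ and $\tilde\varphi=\tilde\varphi_0$ coincide. Define

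$$W(\xi)=\tfrac12\big((\xi_1)_+^2+L^2(\xi_1)_-^2+\xi_2^2\big),\qquad u=\begin{cases}r^\lambda\sin\lambda(\varphi+\pi/4),&\varphi\le\varphi_0,\\ c\,\tilde r^\lambda\cos\lambda(\tilde\varphi-3\pi/2),&\varphi\ge\varphi_0.\end{cases}$$

Both trigonometric factors are positive on the common ray, so $u$ is continuous for a suitable $c>0$. In the two regions, $\partial_1u$ is a positive multiple of

$$\sin\big(\lambda\pi/4-(1-\lambda)\varphi\big)\ge0\qquad\text{and}\qquad\cos\big((1-\lambda)\tilde\varphi+3\lambda\pi/2\big)\le0,$$

respectively. The equation therefore reads $\Delta u=0$ in the first region and $L^2\partial_1^2u+\partial_2^2u=0$ in the second, and it holds in both.

On the common ray, $\partial_1u=0$ from both sides and the radial derivatives agree. Hence $\nabla u$ is continuous. Finally, $u=0$ at $\varphi=-\pi/4$ and $\partial_1u=0$ at $\varphi=3\pi/2$. □

*Proof of Theorem 2.1, parts 2 and 3* For part 2 take any vertex. For part 3, if **A2** fails, take a vertex with $\mathcal T(K)=\{0\}$. Place the vertex at $0$ and apply Theorem 2.2 with some $\alpha\le2s$.

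Let $\eta,\eta_1$ be cut-off functions with small support which equal $1$ near $0$, with $\eta=1$ near $\operatorname{supp}\eta_1$. Put

$$\tilde u=\eta u,\qquad\tilde\sigma=\mathrm DW(\nabla\tilde u),\qquad f=-\operatorname{div}\tilde\sigma,\qquad H=(1-\eta_1)\tilde\sigma .$$

These data satisfy (2.1), and they are smooth if $W$ and $u$ are. Moreover $H\mathfrak n=\tilde\sigma\mathfrak n$ on $\Gamma_N$. Thus $\tilde u$ solves the Euler–Lagrange equation and, by convexity, minimizes (1.1). Since $|\tilde\sigma|\ge c|\nabla\tilde u|-C$, the first assertion of (2.2) follows. The second follows from the Sobolev embedding.

If **A1** fails and $d=2$, use Lemma 2.2 with small $\lambda$ in the same way. If $d=3$, let the offending edge lie on the $x_3$-axis, with $0$ in its interior. Take the density $W(\xi_1,\xi_2)+\xi_3^2/2$ and $\tilde u=\chi(x_3)(\eta u)(x_1,x_2)$, where $\chi\ge0$ is smooth, nonzero and has small support. By homogeneity of $W$, near the edge we have

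$$\tilde\sigma=(\chi\,\mathrm DW(\nabla u),\chi'u),\qquad\operatorname{div}\tilde\sigma=\chi''u\in L^\infty,\qquad \tilde\sigma\mathfrak n=0\ \text{ on }\Gamma_N.$$

Define $f$ and $H$ as before, with $\eta_1=\eta_1(x_1,x_2)$. Neither $\tilde\sigma$ nor $\nabla\tilde u$ lies in $L^{2/(1-\lambda)}$, and $\lambda$ is arbitrarily small. □

The last case of Theorem 2.2 gives the following interior result.

**Corollary 2.1** *Let $d\ge3$. For every $p>2d/(d-2)$ there are $m$, a smooth uniformly elliptic $W$, and a local minimizer of $\int_{B_1}W(\nabla u)\,dx$ with $\nabla u\notin L^p_{\rm loc}(B_1)$. For $d=3$ and every $\gamma>1/2$ there is such a minimizer which is not $\gamma$-Hölder continuous at $0$.*

Both thresholds are sharp, because these minimizers belong to $W^{2,2}_{\rm loc}$.

## 3 Singular solutions in cones

Throughout this section, $K$ and $\alpha$ are as in Theorem 2.2. In particular $\alpha\notin\mathbb Z$.

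### 3.1 Test kernels

The set $M=K\cup\mathcal D\cup\mathcal N$ is a manifold with flat boundary, and $x\cdot\mathfrak n=0$ on $\partial M$. Let $E=\partial K\setminus(M\cup\{0\})$. This set consists of the edges if $K$ is a polyhedral cone in $\mathbb R^3$, and is empty otherwise.

Let $\hat M=M\cup\{\dagger\}$ be the one-point compactification. Functions on $M$ are given the value $0$ at $\dagger$, and dilations fix $\dagger$. For pairs $(x,y)$ we use the notation

$$h=y-x,\qquad q(z)=\min\{|z|^2,1\}.$$

If exactly one of $x,y$ is $\dagger$, we set $|h|=\infty$ and give every expression $q(Ah)$, $A$ a matrix, the value $1$.

Let $\mathcal F$ be the space of continuous functions $F$ on $\hat M\times\hat M$ which are $C^2$ near the diagonal of $M\times M$ and satisfy

$$|F(x,y)|\le C\big(1_V(x)+1_V(y)\big)q(h)\quad\text{for some compact }V\subset M.\tag{3.1}$$

Each such majorant is in turn bounded by an element of $\mathcal F$. For example, take a multiple of $|\Xi(x)-\Xi(y)|^2$, where $\Xi(x)=\chi(x)(1,x)$ and $\chi$ is a cut-off function.

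A *potential* is a skew-symmetric matrix field $\Theta\in C_c^\infty(M\times M)$ which vanishes whenever $x\in\mathcal N$ or $y\in\mathcal D$. We put

$$G_\Theta=\sum_{j,k}\partial_{x_j}\partial_{y_k}\Theta_{jk}.$$

The potential has *finite rank* if $\Theta=\sum_{i=1}^n\psi_i(x)u_i(y)A_i$ with skew matrices $A_i$ and $\psi_i,u_i\in C_c^\infty(M)$, where $\psi_i=0$ on $\mathcal N$ and $u_i=0$ on $\mathcal D$. If $\sigma$ has the rows $A_i^\top\nabla\psi_i$, then

$$G_\Theta=\sigma(x):\nabla u(y),\qquad\operatorname{div}\sigma=0,\qquad\sigma\mathfrak n|_{\mathcal N}=0,\qquad u|_{\mathcal D}=0.\tag{3.2}$$

**Definition 3.1 (Test kernel)** A test kernel is a function

$$B(x,y)=w(y)+w^*(x)-G_\Theta(x,y),\qquad w,w^*\in C_c^\infty(M),$$

which is $O(|h|^2)$ near the diagonal. The test kernels with potentials of finite rank form a linear space $\mathcal B\subset\mathcal F$.

The following lemma removes terms of first order in $h$.

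**Lemma 3.1** *Let $S\in C_c^\infty(M,\mathbb R^{d\times d})$ satisfy $S\mathfrak n=0$ on $\partial M$. There are $b\in C_c^\infty(M)$ with $b=0$ on $\partial M$ and a potential $\Theta$ of finite rank such that*

$$C_S:=b(x)-b(y)-G_\Theta=\operatorname{div}S(y)\cdot(x-y)+O(|h|^2).$$

*All functions involved can be supported in any given neighborhood of $\operatorname{supp}S$. If $\operatorname{supp}S\subset K$, one can take $b=\operatorname{tr}S/d$.*

*Proof* By a partition of unity we may assume that the support is small. If it meets a face, use local coordinates in which the face is $\{x_d=0\}$. Each row $v$ of $S$ agrees on the face with the solenoidal field $\operatorname{div}(x_d\,v\wedge e_d)$. After subtracting these fields we may assume that $S=0$ on $\partial M$.

Put $b=\operatorname{tr}S/d$. The trace-free field $b\,\mathrm{Id}-S$ is a finite sum of terms $\phi\,\xi\otimes e$ with orthonormal $\xi,e$ and $\phi=0$ on $\partial M$. Let $\zeta$ be a cut-off function equal to $1$ near the support. Near the diagonal, each of

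$$\tfrac12\zeta(x)\phi(y)(\xi\cdot h)^2\,\xi\wedge e,\qquad\tfrac12\phi(x)\zeta(y)(\xi\cdot h)^2\,\xi\wedge e$$

gives $G=\partial_e\phi(y)\,\xi\cdot(x-y)+O(|h|^2)$. Use the first away from $\mathcal N$ and the second near $\mathcal N$. Summing, we obtain $G_\Theta=(\nabla b-\operatorname{div}S)(y)\cdot(x-y)+O(|h|^2)$. □

### 3.2 The dual problem

Write $F_t(x,y)=F(tx,ty)$.

**Definition 3.2 (Obstruction)** An obstruction is a linear functional $\mathcal E$ on $\mathcal F$ which is nonnegative on nonnegative functions, vanishes on $\mathcal B$, and satisfies $\mathcal E(F_t)=t^{\alpha-d}\mathcal E(F)$ for all $t>0$.

**Theorem 3.1** *Every obstruction is zero.*

Fix an obstruction $\mathcal E$. As in the Lévy–Khintchine formula (compare [6]), it has a unique representation

$$\mathcal E(F)=\int_{x\ne y}F\,d\pi+\int_M\mathrm D_x^2F(y,y):da(y).\tag{3.3}$$

Here $\pi\ge0$ is a Radon measure off the diagonal of $\hat M\times\hat M$, and $a$ is a Radon measure with positive semidefinite values.

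Indeed, the Riesz theorem gives $\pi$, and monotone convergence gives $\int F\,d\pi\le\mathcal E(F)$ for $F\ge0$. The difference is a positive functional which vanishes on functions supported off the diagonal. It therefore depends only on the Hessian of $F$ along the diagonal, and does so monotonically.

The majorants in (3.1) are $\pi$-integrable. We also use (3.3) for products of a bounded, compactly supported Borel function of $y$ with a bounded Borel function that is $C^2$ and $O(|h|^2)$ near the diagonal. Positivity and homogeneity persist for these.

Exchanging $x$ and $y$ turns $\mathcal E$ into an obstruction $\mathcal E^\top$ for the cone with $\mathcal D$ and $\mathcal N$ interchanged. Statements about $\mathcal D$ therefore have counterparts for $\mathcal N$.

**Lemma 3.2** *$\mathcal E$ vanishes on all test kernels.*

*Proof* Suppose first that $\Theta$ vanishes near the diagonal. We may assume that it is supported in a product of two small disjoint neighborhoods. Factor out the distances to those faces on which $\Theta$ has to vanish. Approximate the quotient in $C^2$ by polynomials, and multiply by cut-off functions in $x$ and in $y$. This gives potentials of finite rank and shows that $\mathcal E(G_\Theta)=0$.

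If $\Theta=O(|h|^5)$, then cutting it off in $|h|\le\delta$ changes $G_\Theta$ by $O(\delta|h|^2)$. Again $\mathcal E(G_\Theta)=0$.

It remains to write an arbitrary potential as one of finite rank plus one of order $|h|^5$. Localize near a point of the diagonal. Away from $\mathcal N$, subtract the fourth-order Taylor polynomial in $x$ about $y$, multiplied by a cut-off function of $x$. Its coefficients vanish for $y\in\mathcal D$, so it is a potential of finite rank. Near $\mathcal N$, exchange the roles of $x$ and $y$. □

For compact $V\subset K$ let

$$L_V(R)=\mathcal E\big(1_V(y)\,q(Rh)\big).$$

Near a point of $\mathcal D$ we use Euclidean coordinates $(y',y_d)$ centered at that point, in which $M=\{y_d\ge0\}$ locally. With a small fixed $r\in(0,1)$ we set $Q_\delta=\{|y'|\le r,\ 0\le y_d\le\delta\}$.

**Lemma 3.3**

1. *$L_V(R)\le C_VR^\alpha$ for $R\ge1$.*
2. *If $\liminf_{R\to\infty}R^{-\alpha}L_V(R)=0$ for all $V$, then $L_V\equiv0$ for all $V$.*
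3. *For each point of $\mathcal D$ there is a compact $V\subset K$ such that*
$$\mathcal E\big(1_{Q_\delta}(y)\,q(Rh)\big)\le C\delta\,\big(1+L_V(R)\big)\qquad\text{for }1/R\le\delta\le r.\tag{3.4}$$

*Proof* **Step 1: transport along tubes.** Fix a radial function $k\in C_c^\infty$ on the unit ball of $\mathbb R^{d-1}$ with $\int k=0$, $k(z)=1-|z|^2$ near $0$, and $k(z)<1$ for $z\ne0$. Then $1-k$ is comparable to $q$. Moreover $k=\operatorname{div}\Psi$, where $\Psi(z)=z\int_0^1k(tz)t^{d-2}dt$ is supported in the unit ball.

For a unit vector $e$ let $P_e$ be the orthogonal projection onto $e^\perp\cong\mathbb R^{d-1}$. Let $\phi,\zeta\in C_c^\infty(K\cup\mathcal D)$ with $\phi=0$ on $\mathcal D$, $0\le\zeta\le1$, and $\zeta=1$ near $\operatorname{supp}\phi$. For $0<\varepsilon\le1$ write $k_\varepsilon=k(P_eh/\varepsilon)$ and $\Psi_\varepsilon=\varepsilon\Psi(P_eh/\varepsilon)$. The potential $\Theta=\zeta(x)\phi(y)\,e\wedge\Psi_\varepsilon$ gives

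$$G_\Theta=\zeta k_\varepsilon\,\partial_e\phi+\partial_e\zeta\,(\Psi_\varepsilon\cdot\nabla\phi+k_\varepsilon\phi)-(\nabla\zeta\cdot\Psi_\varepsilon)\,\partial_e\phi .$$

Hence $\partial_e\phi(y)-G_\Theta$ is a test kernel. With $\beta=1-\zeta(x)k_\varepsilon$, Lemma 3.2 yields

$$\big|\mathcal E(\partial_e\phi(y)\,\beta)\big|\le C\sup\big(|\phi|+\varepsilon|\nabla\phi|\big)\int_{\{y\in\operatorname{supp}\phi,\ |P_eh|\le\varepsilon\}}|\nabla\zeta(x)|\,d\pi .\tag{3.5}$$

Furthermore,

$$c\,q(P_eh/\varepsilon)\le\beta\le C\,q(P_eh/\varepsilon)+1-\zeta(x).\tag{3.6}$$

**Step 2: long tubes.** Let $y_0\in K$ with $|y_0|=1$. Choose two narrow circular cones $K'\subset K''$ of different apertures about the ray through $y_0$, with $\overline{K''}\setminus\{0\}\subset K$. Let $U$ be a much smaller ball about $y_0$ and $\Sigma=U\cap\partial B_1$. Take $0\le\chi\in C_c^\infty(U)$ with $\chi(y_0)>0$. For $e\in\Sigma$ and large $R$ put

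$$\phi(y)=\frac1R\int_R^{2R}\!\!\int_0^t\chi(y-se)\,ds\,dt,\qquad\chi_{e,R}(y)=\frac1R\int_R^{2R}\chi(y-te)\,dt.$$

Then $\partial_e\phi=\chi-\chi_{e,R}$ and $|\phi|+|\nabla\phi|\le C$.

Let $\zeta_0$ be a cut-off function with bounded gradient which equals $1$ on $K'\setminus B_{1/4}$ and is supported in $K''\setminus B_{1/8}$. Obtain $\zeta$ by cutting off $\zeta_0$ at a radius $R'\ge10R$, with slope $O(1/R')$. For fixed $R$ and $\varepsilon$, choose $R'$ so large that this outer cut-off contributes at most $\varepsilon$ to (3.5).

In the rest of the integral in (3.5), $x$ lies in a fixed compact subset of $K$ and $|h|\ge c$. This set of pairs has finite $\pi$-measure. For each such pair, the directions $e$ with $|P_eh|\le\varepsilon$ have measure at most $C\varepsilon$. We integrate (3.5) over $e$ and rescale the second term. This gives $|I_1-I_2|\le C\varepsilon$, where

$$I_1=\int_\Sigma\mathcal E(\chi(y)\beta)\,de,\qquad I_2=R^{d-\alpha}\int_\Sigma\mathcal E\big(\chi_{e,R}(Ry)\,\beta(Rx,Ry)\big)\,de .$$

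By (3.6), $I_1$ is comparable to $\mathcal E(\chi(y)q(h/\varepsilon))$.

The function $R^d\int_\Sigma\chi_{e,R}(Ry)\,de$ is uniformly bounded and supported in a fixed compact set $V\subset K$. It is bounded below on a fixed compact neighborhood $V'$ of $\frac32y_0$. On the support of $\chi_{e,R}(R\,\cdot)$ we have $|P_e-P_{y/|y|}|\le C/R$ and $1-\zeta(Rx)\le Cq(h)$. Put

$$L_V^\perp(R)=\mathcal E\big(1_V(y)\,q(RP_{y/|y|}h)\big)\le L_V(R).$$

From (3.6) and $q(z+z')\le2q(z)+2q(z')$ we get

$$cR^{-\alpha}L^\perp_{V'}(R/\varepsilon)-C_\varepsilon R^{-\alpha}\le I_2\le CR^{-\alpha}L_V^\perp(R/\varepsilon)+C_\varepsilon R^{-\alpha}.$$

The lower bound with $\varepsilon=1$ gives $L^\perp_{V'}(R)\le CR^\alpha$. By homogeneity and covering, this holds for every compact subset of $K$. Letting $R\to\infty$ in the upper bound now gives

$$\mathcal E\big(\chi(y)\,q(h/\varepsilon)\big)\le C\varepsilon+C\varepsilon^{-\alpha}\liminf_{R\to\infty}R^{-\alpha}L_V^\perp(R).$$

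This proves assertion 1, again by homogeneity and covering. It also proves assertion 2, since the left-hand side increases as $\varepsilon\downarrow0$.

**Step 3: tubes starting on $\mathcal D$.** Let $e=e_d$ or $e=(e_1+e_d)/\sqrt2$, and take $\phi=\eta(y)\Gamma(y_d)$. Here $\eta\ge0$ is constant along $e$, equals $1$ on $Q_r$, and is supported in a tube of radius $Cr$. The second factor is defined by

$$\Gamma(0)=0,\qquad\Gamma'=\delta^{-1}\gamma(\cdot/\delta)-\gamma_1,$$

where $1_{[0,1]}\le\gamma\in C_c^\infty([0,2))$ and $0\le\gamma_1\in C_c^\infty((r,2r))$ have equal integrals.

With $\varepsilon=1/R$ and a fixed $\zeta$, the right-hand side of (3.5) is bounded. Hence

$$\delta^{-1}\mathcal E\big(1_{Q_\delta}(y)\,q(RP_eh)\big)\le C+CL_V(R).$$

Adding the estimates for the two directions gives (3.4). □

The geometry of $K$ enters in the next lemma.

**Lemma 3.4** *$\liminf_{R\to\infty}R^{-\alpha}L_V(R)=0$ for every compact $V\subset K$.*

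*Proof* If $\alpha>2$, this follows from $L_V(R)\le R^2L_V(1)$. So let $\alpha<2$. Let $\operatorname{LIM}$ be a Banach limit as $R\to\infty$, that is, a positive linear extension of the limit to bounded functions which is invariant under $R\mapsto tR$.

**Step 1: the interior limit does not depend on position.** By Lemma 3.3,

$$\langle\nu,\psi\rangle=\operatorname{LIM}R^{-\alpha}\int\psi(y,Rh)\,d\pi$$

defines a Radon measure in $(y,z)\in K\times(\mathbb R^d\setminus\{0\})$. Invariance of $\operatorname{LIM}$ and homogeneity of $\pi$ give

$$\langle\nu,\psi(y,tz)\rangle=t^\alpha\langle\nu,\psi\rangle,\qquad\langle\nu,\psi(ty,z)\rangle=t^{-d}\langle\nu,\psi\rangle .$$

Thus $\nu(V\times\{|z|\ge T\})\le C_VT^{-\alpha}$ and $y\cdot\nabla_y\nu=0$.

The potentials $\psi(y,Rh)\,e_j\wedge e_k$ give

$$\partial_{z_j}\partial_{y_k}\nu=\partial_{z_k}\partial_{y_j}\nu,$$

which is John's ultrahyperbolic system [11]. Multiplying by $y_j$ and summing over $j$, we find

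$$(y\cdot\nabla_z)\,\partial_{y_k}\nu=0 .$$

Let $\psi$ be smooth with small support. For a suitable sign, $\psi_t(y,z)=\psi(y,z\pm ty)$ is supported in $|z|\ge c(1+t)$ for all $t\ge0$. By the last identity, $\langle\nu,\partial_{y_k}\psi_t\rangle$ does not depend on $t$.

Each point lies in the support of $\psi_t$ only for $t$ in an interval of bounded length. Hence $T^{-1}\int_T^{2T}|\partial_{y_k}\psi_t|\,dt\le C$, and so $|\langle\nu,\partial_{y_k}\psi\rangle|\le CT^{-\alpha}\to0$. Since $K$ is connected,

$$\nu=dy\otimes\nu_0,\qquad\nu_0(tZ)=t^{-\alpha}\nu_0(Z)\ \text{ for Borel sets }Z.$$

The measure belonging to $\mathcal E^\top$ is the image of $\nu_0$ under $z\mapsto-z$, because $\psi(x,Rh)-\psi(y,Rh)\to0$ uniformly.

**Step 2: the limit at the boundary.** Near a point of $\mathcal D$, take $0\le\eta\in C_c^\infty(\{|y'|<r/4\})$ with integral $1$. By (3.4),

$$\langle\nu^\partial,\psi\rangle=\operatorname{LIM}R^{1-\alpha}\int_{\{y\in Q_r\}}\eta(y')\,\psi(Ry_d,Rh)\,d\pi$$

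defines a Radon measure in $(s,z)\in[0,\infty)\times(\mathbb R^d\setminus\{0\})$. It is finite on the sets $\{s\le T,\ |z|\ge1\}$. We claim that $\nu^\partial=ds\otimes\nu_0$.

Let $\gamma\in C_c^\infty([0,\infty))$ and $\gamma_1\in C_c^\infty((0,1))$ be nonnegative with integral $1$. Define $\Gamma$ by $\Gamma(0)=0$ and $\Gamma'=R\gamma(R\,\cdot)-\delta^{-1}\gamma_1(\cdot/\delta)$. For $F\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and large $R$, the potential $\eta(y')\Gamma(y_d)F(Rh)\,e_1\wedge e_d$ gives

$$\int\eta\,\Gamma'\,(\partial_1F)(Rh)\,d\pi=\int\partial_1\eta\;\Gamma\,(\partial_dF)(Rh)\,d\pi .$$

By (3.4), the right-hand side is $O(\delta R^\alpha)$. Divide by $R^\alpha$, apply $\operatorname{LIM}$, and let $\delta\to0$. It follows that the signed measure $\int\gamma(s)\,\nu^\partial(ds,\cdot)-\nu_0$ has zero derivative in the direction $e_1$. It is finite outside the unit ball, and every small ball in $\mathbb R^d\setminus\{0\}$ can be moved to infinity along $e_1$ or $-e_1$. So it vanishes, which proves the claim.

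Since $x_d\ge0$, the measure $\nu^\partial$ is carried by $\{z_d\le s\}$. Hence $\nu_0(\{z_d>0\})=0$, that is, $z\cdot\mathfrak n\ge0$ on $\operatorname{supp}\nu_0$. Applying this at every face, to $\mathcal E$ or to $\mathcal E^\top$, we obtain

$$\operatorname{supp}\nu_0\subset\mathcal T(K).$$

In particular $\nu_0=0$ if $\alpha_*=0$.

**Step 3: for $\alpha>1$ only tangential translations remain.** We keep the coordinates of Step 2. Take $0\le\varphi\in C_c^\infty(\{x_d>0\})$, $\varphi\not\equiv0$. Apply the local construction of Lemma 3.1 in this half-space to the solenoidal field $S=\Delta\varphi\,\mathrm{Id}-\nabla^2\varphi$. It gives a kernel on $\mathbb R^d\times\mathbb R^d$,

$$B^0=b(x)-b(y)-\sigma(x):\nabla u(y)=O(|h|^2),\qquad b=\tfrac{d-1}{d}\Delta\varphi,$$

with $b,\sigma,u$ compactly supported in $\{x_d>0\}$ and $\operatorname{div}\sigma=0$. Thus $\int_{\mathbb R^d}B^0(y-z,y)\,dy=0$ for every $z$. For $y_d<0$ the integrand is $b(y-z)$. Setting $\bar B(s,z)=\int B^0\big((y',s)-z,(y',s)\big)\,dy'$, we therefore have

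$$\int_0^\infty\bar B(s,z)\,ds=-\int_{\{x_d<-z_d\}}b\,dx.\tag{3.7}$$

For large $R$,

$$B^R(x,y)=R^{d-1}\int_{\mathbb R^{d-1}\times\{0\}}\eta(p')\,B^0\big(R(x-p),R(y-p)\big)\,dp'$$

is a test kernel with $|B^R|\le Cq(Rh)$. It vanishes unless $x$ or $y$ lies in $\{|y'|\le r/2,\ 0\le y_d\le C/R\}$. For large $t$ we split $R^{1-\alpha}\mathcal E(B^R)=0$ into three parts, using continuous cut-off functions of $R|h|$.

- For $R|h|\le1/t$ we have $q(Rh)=t^{-2}q(tRh)$ and $y\in Q_{C/R}$. By (3.4), this part is $O(t^{\alpha-2})$, including the contribution of $a$.
- For $R|h|\ge t$, the contributing pairs with $\delta\le|h|\le2\delta\le r/4$ have $y\in Q_{4\delta}$. By (3.4), their mass is at most $C\delta^{1-\alpha}$. The pairs with larger $|h|$ have bounded mass. Summing over dyadic $\delta\ge t/R$, this part is $O(t^{1-\alpha}+R^{1-\alpha})$.
- In the remaining range, $B^R=\eta(y')\bar B(Ry_d,Rh)+O_t(1/R)$, and the pairs concerned have mass $O_t(R^{\alpha-1})$.

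Apply $\operatorname{LIM}$, insert $\nu^\partial=ds\otimes\nu_0$ and (3.7), and let $t\to\infty$. We obtain

$$0=\int b(x)\,\nu_0(\{z_d<-x_d\})\,dx=\nu_0(\{z_d<-1\})\,\frac{d-1}{d}\,\alpha(\alpha+1)\int\varphi\,x_d^{-\alpha-2}\,dx .$$

Hence $z\cdot\mathfrak n=0$ on $\operatorname{supp}\nu_0$. This holds for every Dirichlet face and, by transposition, for every Neumann face. The normals span $\mathbb R^d$, so $\nu_0=0$ also if $\alpha_*=1$.

**Step 4: conclusion.** Outside $1/t\le|z|\le t$ we have $q(z)\le t^{-2}q(tz)+q(z/t)$. Since $\nu_0=0$, Lemma 3.3 gives

$$\operatorname{LIM}R^{-\alpha}L_V(R)\le C(t^{\alpha-2}+t^{-\alpha}).$$

Let $t\to\infty$. □

*Proof of Theorem 3.1* By Lemmas 3.3 and 3.4, $L_V\equiv0$ for all $V$. Then (3.4) with $\delta=1/R\to0$ gives $\mathcal E(1_{Q_0}(y)q(h))=0$. So neither $\pi$ nor $a$ has mass where $y\in K\cup\mathcal D$. The same argument applies to $\mathcal E^\top$. Hence $a=0$, and $\pi$ is carried by $(\mathcal D\cup\{\dagger\})\times(\mathcal N\cup\{\dagger\})$.

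Let $\gamma\in C_c^\infty(M)$ be supported near a point of $\mathcal D$. In coordinates centered at the vertex, put

$$b_1=x\cdot\nabla\gamma+(d-1)\gamma,\qquad S=\nabla\gamma\otimes x.$$

Then $S\mathfrak n=0$ and $\operatorname{div}S=\nabla b_1$. Thus $b_1(x)-b_1(y)-C_S$ belongs to $\mathcal B$, and it equals $b_1(x)$ $\pi$-almost everywhere. By homogeneity of $\pi$,

$$0=\int b_1(x)\,d\pi=(\alpha-1)\int\gamma(x)\,d\pi .$$

Since $\alpha\ne1$, there is no mass with $x\in\mathcal D$. By transposition there is none with $y\in\mathcal N$. Therefore $\pi=0$. □

### 3.3 Proof of Theorem 2.2

For functions satisfying (3.1), and likewise for the kernels $C_S$, define

$$\mathcal PF=\sum_{j\in\mathbb Z}2^{j(d-\alpha)}F_{2^j}.$$

At each point the number of nonzero terms is bounded. Recall that $\alpha-d=2(\lambda-1)$.

**Step 1: a model near the edges.** If $E=\emptyset$, put $u_0=0$, $\tau=0$ and $\theta=1$.

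Otherwise $d=3$. Place an edge on the positive $x_3$-axis, so that nearby $K=\{0<\arg\xi<\omega\}$ with $\xi=(x_1+ix_2)/x_3$. Choose $c\in\{1,i\}$ and $\mu_1\ge3$ such that $\operatorname{Re}(c\,\xi^{\mu_1})$ satisfies the homogeneous boundary conditions of the two faces. Put $\mu_2=\mu_1+\pi/\omega$. For small $|\xi|$, the separated solutions

$$Y_j=x_3^\lambda\,\operatorname{Re}(c\,\xi^{\mu_j})\;{}_2F_1\Big(\tfrac{\mu_j-\lambda}2,\tfrac{\mu_j-\lambda+1}2;\mu_j+1;-|\xi|^2\Big),\qquad j=1,2,$$

are harmonic and satisfy the same boundary conditions. Moreover,

$$p_j:=(\partial_1-i\partial_2)Y_j=c\,\mu_j\,x_3^{\lambda-1}\xi^{\mu_j-1}\big(1+O(|\xi|^2)\big),$$

and the error estimate persists under differentiation with respect to $\log\xi$.

Hence $\log(p_2/p_1)$ is a small $C^1$ perturbation of $\mathrm{const}+\frac\pi\omega\log\xi$ on a half-strip, and its imaginary part varies by less than $2\pi$. So $p_2/p_1$ is an injective immersion in $\xi$, and it tends to $0$ at the edge. Given $\xi$, the modulus $|p_1|$ determines $x_3$, because $\lambda\ne1$. Thus $(p_1,p_2)$ is a nowhere vanishing injective immersion on the part of $M$ where $|\xi|$ is small.

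Multiply $Y_1,Y_2$ by a cut-off function of $|\xi|$, with disjoint supports for different edges. Collect all these functions in one $\lambda$-homogeneous map $u_0$, and put

$$\tau=-\frac{\Delta u_0\otimes x}{\lambda+1}.$$

Let $\theta\ge0$ be smooth, $0$-homogeneous and zero near $E$, with $\{\theta=0\}$ contained in the interior of the zones where the cut-off functions equal $1$.

In both cases $\sigma_0=\nabla u_0+\tau$ is solenoidal, $\sigma_0\mathfrak n=0$ on $\mathcal N$, $u_0=0$ on $\mathcal D$, and $\tau=0$ near $E$. Define

$$\Phi(x)=\big(\nabla u_0(x),\ \theta(x)|x|^{\lambda-2}x\big),\qquad\rho(x,y)=|\Phi(x)-\Phi(y)|^2 .$$

The map $\Phi$ is a nowhere vanishing injective immersion of $M$, homogeneous of degree $\lambda-1$.

It is even an embedding. To see this, let $\Phi(y_n)\to\Phi(x)$ with $x\in M$. The directions $y_n/|y_n|$ cannot approach $E$. This is seen from the last component if $\theta(x)>0$, and from $p_2/p_1$ otherwise. Homogeneity and injectivity then give $y_n\to x$.

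Consequently $\rho\ge c_V\,q(h)$ whenever $x$ or $y$ lies in a compact set $V\subset M$. By homogeneity,

$$\rho_V:=\mathcal P\big[(1_V(x)+1_V(y))\,q(h)\big]\le C_V\,\rho.\tag{3.8}$$

**Step 2: duality.** For $F\in\mathcal F$ let

$$\mathfrak p(F)=\inf\{\varepsilon\ge0:\ \mathcal PF\le\mathcal PB+\varepsilon\rho\ \text{ for some }B\in\mathcal B\}.$$

By (3.8), $\mathfrak p$ is a finite sublinear functional. It vanishes on nonpositive functions, on $\mathcal B$, and on all functions $F-2^{d-\alpha}F_2$.

Given $F^0\in\mathcal F$, the Hahn–Banach theorem provides a linear functional $\ell\le\mathfrak p$ with $\ell(F^0)=\mathfrak p(F^0)$. This functional is positive, vanishes on $\mathcal B$, and satisfies $\ell(F_2)=2^{\alpha-d}\ell(F)$. It has a representation (3.3), so $t\mapsto\ell(F_t)$ is continuous. Therefore

$$F\mapsto\int_1^2t^{d-\alpha}\,\ell(F_t)\,\frac{dt}t$$

is an obstruction. It vanishes by Theorem 3.1, and positivity gives $\ell=0$. We conclude that $\mathfrak p\equiv0$.

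**Step 3: a positive kernel.** Consider

$$B'=\tfrac12|\nabla u_0(x)-\nabla u_0(y)|^2+\tau(x):\big(\nabla u_0(x)-\nabla u_0(y)\big).$$

It has the form $w_0(y)+w_0^*(x)-\sigma_0(x):\nabla u_0(y)$. Near the diagonal, $B'=Z(y)\cdot(x-y)+O(|h|^2)$, where $Z$ is homogeneous of degree $\alpha-d-1$ and vanishes near $E$.

We have $Z=\operatorname{div}(Z\otimes x)/(\alpha-1)$. Choose $\vartheta\in C_c^\infty((0,\infty))$ with $\sum_j\vartheta(2^j\,\cdot)=1$, and put $S=\vartheta(|x|)\,Z\otimes x/(\alpha-1)$. Then $B'-\mathcal PC_S$ vanishes to second order on the diagonal.

Let $\mathcal C\subset M$ be a cone with compact cross-section which contains the supports of $\theta$, of $\tau$, and of the functions occurring in $C_S$. Let $V=\mathcal C\cap\{1\le|x|\le2\}$. We claim that

$$B'-\mathcal PC_S\ge\tfrac14\rho-C\rho_V.$$

If $x$ or $y$ lies in $\mathcal C$ and $|h|\le c|x|$, this follows from the second-order vanishing. For all other pairs, Young's inequality gives

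$$B'-\mathcal PC_S-\tfrac14\rho\ge-C\big(1_{\mathcal C}(x)|x|^{\alpha-d}+1_{\mathcal C}(y)|y|^{\alpha-d}\big)\ge-C\rho_V .$$

By Step 2 there is $B\in\mathcal B$ with $\mathcal PB\ge C\rho_V-\rho/8$. Hence

$$B'+\mathcal P(B-C_S)\ge\rho/8,\tag{3.9}$$

and the left-hand side vanishes on the diagonal.

**Step 4: finitely many components.** Write $B-C_S=w_1(y)+w_1^*(x)-\sigma_1(x):\nabla u_1(y)$ as in (3.2). For $l=1,\dots,J$ put

$$u^l(x)=\sum_{j\equiv l\ (\mathrm{mod}\ J)}2^{-j\lambda}u_1(2^jx),\qquad\sigma^l(x)=\sum_{j\equiv l\ (\mathrm{mod}\ J)}2^{j(1-\lambda)}\sigma_1(2^jx).$$

Let $u=(u_0,u^1,\dots,u^J)$ and $\sigma=(\sigma_0,\sigma^1,\dots,\sigma^J)$. Then $u(2^Jx)=2^{J\lambda}u(x)$, $\operatorname{div}\sigma=0$, and both boundary conditions hold. The map $u$ is smooth on $M$, and it is $C^2$ up to the edges because $\mu_1\ge3$.

Put $w=w_0+\mathcal Pw_1$ and $w^*=w_0^*+\mathcal Pw_1^*$. The function $w(y)+w^*(x)-\sigma(x):\nabla u(y)$ differs from the left-hand side of (3.9) only by products of summands whose indices differ by at least $J$. Their sum is bounded by $C|x|^{\lambda-1}|y|^{\lambda-1}$, with $C$ independent of $J$.

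These products occur only when $x,y$ lie in a fixed cone with compact cross-section in $M$, and one of $|x|/|y|$, $|y|/|x|$ exceeds $c\,2^J$. For such pairs, $\rho\ge c\,(|x|^{2\lambda-2}+|y|^{2\lambda-2})$. As $\lambda\ne1$, the difference is at most $\rho/16$ for large $J$. Eliminating $w^*$ by means of the equality on the diagonal, we get

$$w(y)-w(x)-\sigma(x):\big(\nabla u(y)-\nabla u(x)\big)\ge\rho(x,y)/16\qquad\text{on }\hat M\times\hat M.\tag{3.10}$$

The fields $\tau$, $\nabla u^l$ and $\sigma^l$ are smooth, self-similar and vanish near $E$. So (3.8) also gives

$$|\nabla u(x)-\nabla u(y)|^2+|\sigma(x)-\sigma(y)|^2\le C\rho(x,y).\tag{3.11}$$

Add (3.10) to its transpose and use (3.11). This shows that $|\nabla u(x)-\nabla u(y)|^2$ is comparable to $\rho$. In particular $\nabla u$ is a nowhere vanishing embedding of $M$.

**Step 5: the energy density.** We use the following extension theorem [1]; see [20] for finite sets. Let $\Lambda$ be any subset of a Euclidean space, and let a function $F$ and a vector field $G$ on $\Lambda$ satisfy

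$$F(A)-F(A')-G(A'):(A-A')\ge c\,|G(A)-G(A')|^2\qquad\text{for all }A,A'\in\Lambda,$$

with some $c>0$. Then $F$ extends to a convex function on the whole space whose gradient is Lipschitz and extends $G$.

By (3.10) and (3.11), the theorem applies on $\nabla u(\hat M)$ to $w-\frac\kappa2|\nabla u|^2$ and $\sigma-\kappa\nabla u$, provided $\kappa>0$ is small. Adding $\frac\kappa2|A|^2$ to the extension gives a uniformly elliptic $W$ with $\mathrm DW(\nabla u)=\sigma$. Thus (2.5) holds.

If $E=\emptyset$, Appendix A.2 shows that $W$ can be made smooth without changing $\mathrm DW(\nabla u(x))$ for $|x|\le1$. □

## A Appendix

### A.1 Proof of Lemma 2.1

Consider a segment in $\overline K$, traversed in the direction $h$. If $d=3$, assume that it avoids the vertex. We claim that if it starts on $\mathcal D$, or reaches $\partial K$ from $K$, then it stays in $\overline{\mathcal D}$ from that point on.

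- If it reaches a face or a convex edge from $K$, then $h\cdot\mathfrak n>0$ on the faces concerned. These are Dirichlet faces, and the segment ends.
- If it reaches a re-entrant edge from $K$, then $h\cdot\mathfrak n>0$ on one of the two faces. By **A1**, both are Dirichlet faces. So $h$ points into the closed complement of the wedge, and the segment ends or continues inside a Dirichlet face.
- If it runs inside a Dirichlet face and reaches a convex edge, it ends. It cannot reach a re-entrant edge, since the other face would have $h\cdot\mathfrak n<0$ and thus be a Neumann face, contrary to **A1**.

This proves the claim.

Edges and vertices have zero capacity. By density we may therefore assume that $v$ is smooth, has bounded support and vanishes near $\overline{\mathcal D}$. Let $x\in K\cap\partial K_t$ or $x\in\mathcal D\cap\overline{K_t}$. At a three-dimensional vertex assume also that $x\notin\mathbb Rh$. Then $[x,x+th]\subset\overline K$, and the claim gives $x+th\in\overline{\mathcal D}$. Hence $S_tv=0$ near $x$.

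So $S_tv$ is smooth with gradient $S_t\nabla v$ and vanishes near $\mathcal D$, except possibly along one line in $\mathbb R^3$. Such a line is removable for $W^{1,2}$. □

### A.2 Smoothing of the energy density

Let $E=\emptyset$. Then $\Lambda=\nabla u(M)$ is a smooth submanifold, possibly with boundary. It is invariant under multiplication by $t=2^{J(\lambda-1)}$, with compact quotient. By (3.10), $dw=\sigma:d\nabla u$. So locally there are smooth functions with the same values and gradients as $W$ along $\Lambda$.

A partition of unity invariant under multiplication by $t$ combines them into a smooth function $W_0$ near $\Lambda$ with $W_0(tA)=t^2W_0(A)$. In the same way, the squared normal coordinates give a smooth function $Q\ge0$ with the same scaling. It vanishes on $\Lambda$, and the kernel of its Hessian there is the tangent space.

On tangent vectors, $\mathrm D^2W_0$ equals $d\sigma:d\nabla u$, which is positive by (3.10). Hence for large $L$, the Hessian of $W_1=W_0+LQ$ is bounded and uniformly positive on a set $\{\operatorname{dist}(A,\Lambda)<c|A|\}$.

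Let $\delta$ be the regularized distance to $\Lambda\cup\{0\}$ [18, Ch. VI]. It is comparable to the distance and satisfies $|\nabla^k\delta|\le C_k\delta^{1-k}$. After decreasing $c$, we have on the above set

$$|W_1-W|\le C\delta^2,\qquad|\mathrm DW_1-\mathrm DW|\le C\delta .$$

Let $\chi=\chi_0\big(\varepsilon\log(\delta(A)/|A|)\big)$, where $\chi_0$ is smooth with values in $[0,1]$, equals $1$ on $(-\infty,-2]$, and vanishes on $[-1,\infty)$. Then $|\nabla\chi|\le C\varepsilon/\delta$ and $|\nabla^2\chi|\le C\varepsilon/\delta^2$. For small $\varepsilon$, the Hessian of $W_2=W+\chi(W_1-W)$ differs almost everywhere by $O(\varepsilon)$ from $\chi\,\mathrm D^2W_1+(1-\chi)\,\mathrm D^2W$. So $W_2$ is uniformly elliptic, and it equals $W_1$ near $\Lambda$.

Since $\lambda<1$, the set $\Lambda_1=\nabla u(M\cap\overline{B_1})$ is closed. Choose a locally finite smooth partition of unity $(\vartheta_i)_{i\ge0}$ such that $\vartheta_0$ equals $1$ near $\Lambda_1$ and is supported where $W_2$ is smooth, and the other $\vartheta_i$ have compact support. Let $W^{(i)}$ be mollifications of $W_2$, and put

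$$W_3=\vartheta_0W_2+\sum_{i\ge1}\vartheta_iW^{(i)}.$$

Mollification preserves the Hessian bounds. The terms of $\mathrm D^2W_3$ that contain derivatives of the $\vartheta_i$ involve only $W^{(i)}-W_2$ and its gradient. They are uniformly small if the mollification radii are small enough. Then $W_3$ is smooth with bounded and uniformly positive Hessian, hence uniformly elliptic [16, Thm. 4.5], and $\mathrm DW_3=\mathrm DW$ on $\Lambda_1$. □
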